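# Power-Law Decoherence under Stochastically Evolving Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koor and Rebentrost introduced stochastically evolving Hamiltonians (SEHs), whose coefficients solve stochastic differential equations. Their solvable example, a qubit with one Brownian coefficient, dephases like $e^{-ct^3}$. We ask what replaces this law when the terms do not commute, and find that it is replaced by a power law. In any finite dimension, for generic initial coefficients in the range of the diffusion matrix, the averaged channel converges polynomially, and never as fast as $O(1/t)$. The exponent $1$ in this speed limit is optimal. For a qubit in an isotropic Brownian field the decay exponent is $(\sqrt{17}-1)/4$, and we give the amplitude in closed form. As a consequence, such SEHs cannot produce even an $\varepsilon$-approximate unitary 1-design in time $O(1/\varepsilon)$, whereas white-noise Hamiltonians need time $O(\log(1/\varepsilon))$.

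## 1 Introduction

Fields and couplings in a quantum device wander during an experiment. Koor and Rebentrost [KR26] model this by letting the coefficients of the Hamiltonian solve a stochastic differential equation. Their sensing, simulation and learning protocols concern the driftless case

$$H(t)=\sum_{i=1}^m\delta_i(t)H_i,\qquad d\boldsymbol\delta(t)=\boldsymbol G\,d\boldsymbol W(t),\qquad \boldsymbol\delta(0)=\boldsymbol\delta_0,$$

where $\boldsymbol W$ is a $\chi$-dimensional Wiener process. If $U(t)$ is the time-ordered propagator of $H(t)$, an experimenter sees the channel

$$\mathcal S_t(\rho)=\mathbb E\,[U(t)\rho U(t)^\dagger].$$

For $H(t)=\delta(t)\sigma_z$ they show that $\mathcal S_t$ damps coherences by $e^{-2G^2t^3/3}$. For non-commuting terms they give a Dyson series, which does not reveal the long-time behaviour.

That behaviour turns out to be quite different. Heuristically, the energy gaps grow like $\sqrt t$, so the state comes to follow the instantaneous eigenbasis. The noise then causes transitions at a rate of order $\mathrm{gap}^{-2}\sim1/t$, and such a rate integrates to a power law. Below we prove this, with no assumption on level crossings, and study the exponent.

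### 1.1 Setting and main results

Put $K_j=\sum_iG_{ij}H_i$ and $K(y)=\sum_jy_jK_j$. We assume that $\boldsymbol\delta_0=\boldsymbol Gx$ for some $x\in\mathbb R^\chi$. This is automatic if $\boldsymbol G$ has full row rank, for instance if each coefficient has its own noise. After dropping a global phase, rotating $\boldsymbol W$ and discarding components that do not act, we may take the $K_j$ traceless and linearly independent.

> **Problem 1.** Given the $d$-dimensional SEH $H(t)=K(x+\boldsymbol W(t))$, let $\mathcal S_\infty$ be the Hilbert–Schmidt projection onto the matrices that commute with every $K_j$.
>
> **Goal.** Find the rate at which the diamond distance $D(t)=d_\diamond(\mathcal S_t,\mathcal S_\infty)$ tends to zero.

A statement holds for **generic** $x$ if it holds outside the zero set of a nonzero real-analytic function, and hence on an open set of full measure. Asymptotics are for $t\to\infty$ with the system and $x$ fixed. Suppose the $K_j$ do not all commute. We prove the following.

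1. **Adiabatic limit (Result 1).** In logarithmic time, the dynamics converges in operator norm to the semigroup of a self-adjoint operator with discrete spectrum. That spectrum defines two exponents
$$0<\beta\le\alpha\le\frac{\chi+1}{\chi+2}.$$

2. **Power law and speed limit (Result 2).** We always have $D(t)\le t^{-\beta+o(1)}$. For generic $x$, we have $D(t)\ge t^{-\alpha-o(1)}$ along a sequence of times. Under an explicit spectral condition, $D(t)=t^{-\alpha+o(1)}$. Moreover, no non-conserved noise term $K(v)$ relaxes as fast as $O(1/t)$. Thus an arbitrarily weak Brownian $\sigma_x$ term destroys the $e^{-ct^3}$ decay of $\langle\sigma_x\rangle$ in the example above.

3. **Single qubit (Result 3).** The spectral condition holds for every qubit. For $H(t)=G\,\boldsymbol W(t)\cdot\boldsymbol\sigma$, the Bloch vector shrinks by a factor asymptotic to
$$A_3\,(72G^2t^3)^{-(\sqrt{17}-1)/12},$$
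where $A_3\approx0.504$ is an explicit ratio of Gamma values.

4. **Optimality and designs (Result 4).** If all Pauli strings on $n\ge3$ qubits fluctuate independently with equal strength, the spectral condition holds and $\alpha\ge2^n/(2^n+1)$. So the exponent in the $1/t$ speed limit cannot be lowered.

### 1.2 Discussion and outlook

Without commutativity, the late-time channel is governed by the way the eigenbasis of $K(y)$ turns with $y$. The exponents do not depend on the overall noise strength. Three questions remain open.

1. **The general exponent.** When the spectral condition fails, we obtain power-law bounds on both sides, but they need not match.
2. **Exceptional initial values.** We do not know whether the genericity assumption can be removed from the lower bound.
3. **Static terms.** A part of $H(0)$ outside the span of the $K_j$ can open level crossings and change the adiabatic limit. We do not treat this case.

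## 2 The Adiabatic Operator of an SEH

Hermitian matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}AB$, with norm $|A|$. Let $\mathsf V$ be the real space of Hermitian matrices annihilated by $\mathcal S_\infty$. Conjugation by $U(t)$ fixes the commutant of the $K_j$ pointwise and preserves $\mathsf V$. Hence $D(t)$ is comparable to the operator norm of $\mathcal S_t$ on $\mathsf V$, with constants depending only on $d$.

**Example 1.** Suppose the $K_j$ commute, with $K(y)|a\rangle=(\kappa_a\cdot y)|a\rangle$. Since $\int_0^t\boldsymbol W$ is Gaussian with covariance $(t^3/3)I$,

$$\mathcal S_t(|a\rangle\langle b|)=e^{-it(\kappa_a-\kappa_b)\cdot x}\,e^{-|\kappa_a-\kappa_b|^2t^3/6}\,|a\rangle\langle b|.$$

Thus $D(t)=\Theta(e^{-ct^3})$ for some $c>0$.

**From now on, the $K_j$ do not all commute.** Equivalently, the linear $\mathsf V$-valued function $K'(y)=K(y)-\mathcal S_\infty K(y)$ is not identically zero. Note that $[K(y),K'(y)]=0$.

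Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\chi$, and let $\mathfrak H=L^2(\gamma;\mathsf V)$, with norm $\|\cdot\|$. We regard elements of $\mathsf V$ as constant functions and write $\bar u=\int u\,d\gamma$. The operator $\mathcal N=-\Delta+y\cdot\nabla$ acts as multiplication by $n$ on the Hermite component $u_n$ of degree $n$, and

$$\|\nabla u\|^2=\sum_{n\ge0}n\|u_n\|^2.\tag{1}$$

The space $\mathfrak H^1$ on which (1) is finite embeds compactly in $\mathfrak H$.

Define the skew-adjoint multiplication operator

$$(\mathcal Bu)(y)=i[K(y),u(y)].$$

Let $\mathcal Z=\ker\mathcal B$, and let $P$ be the orthogonal projection onto $\mathcal Z$. It acts pointwise, by dephasing $u(y)$ in the eigenspaces of $K(y)$. This pointwise projection is smooth on the open set of full measure where $[K(y),\cdot\,]$ has maximal rank. Therefore smooth compactly supported functions are dense in both $\mathcal Z$ and $\mathcal Z^\perp$.

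**Definition 2.** The **adiabatic operator** $\mathcal A$ is the self-adjoint operator on $\mathcal Z$ associated with the closed form $\|\nabla u\|^2$ on $\mathcal Z\cap\mathfrak H^1$. It has compact resolvent and commutes with the reflection $y\mapsto-y$.

Let $\mathcal L$ be the space of linear functions in $\mathcal Z$. These are eigenfunctions with eigenvalue $1$. Let $\lambda_+$ be the least eigenvalue of $\mathcal A$ on even functions, and $\lambda_-$ its least eigenvalue on odd functions orthogonal to $\mathcal L$. Set

$$\alpha=\tfrac12\lambda_+,\qquad\beta=\tfrac12\min(\lambda_+,\lambda_-).$$

Both eigenvalues exist, because $\mathcal Z$ contains all products of $K'$ with scalar polynomials. The next proposition is the source of the speed limit.

**Proposition 3.**

(a) We have $\lambda_+>0$ and $\lambda_->1$.

(b) If $O=K'(v)\neq0$, then some even eigenfunction $\phi$ with eigenvalue less than $2$ has $\langle\phi,O\rangle\ne0$.

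(c) Every even eigenfunction for $\lambda_+$ satisfies $|\bar\phi|^2\ge(1-\alpha)\|\phi\|^2$. With $q=\max\{\|PO\|^2:O\in\mathsf V,\ |O|=1\}$,

$$1-q\le\alpha\le\frac{\chi+1}{\chi+2}.$$

*Proof.* (a) A zero mode is a constant in $\mathsf V$ that commutes with every $K_j$, so it vanishes. By (1), an odd function satisfies $\|\nabla u\|\ge\|u\|$, with equality only if it is linear.

(b) The even function $u(y)=(v\cdot y)K'(y)$ lies in $\mathcal Z$ and has Hermite expansion $u=O+u_2$. Hence

$$\frac{\|\nabla u\|^2}{\|u\|^2}=2\Big(1-\frac{|O|^2}{\|u\|^2}\Big)<2.\tag{2}$$

So $\langle\phi,u\rangle\ne0$ for some even eigenfunction $\phi$ with eigenvalue $\lambda<2$. Pairing $\mathcal Nu=2(u-O)$ with $\phi$ gives $2\langle\phi,O\rangle=(2-\lambda)\langle\phi,u\rangle\ne0$.

(c) Take $v=e_j$ in (2), where $j$ maximizes $|K'(e_j)|$. Gaussian fourth moments give

$$\|u\|^2=2|O|^2+\sum_k|K'(e_k)|^2\le(\chi+2)|O|^2.$$

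This proves the upper bound on $\alpha$. For even $\phi$, (1) gives $\|\nabla\phi\|^2\ge2(\|\phi\|^2-|\bar\phi|^2)$, which is the bound on $\bar\phi$. Finally, $|\bar\phi|^2=\langle P\bar\phi,\phi\rangle\le\sqrt q\,|\bar\phi|\,\|\phi\|$, so $1-\alpha\le q$. ∎

**Remark 4.** Related models and methods appear in earlier work.

1. For a qubit, equation (3) below is the Bloch–Torrey equation of a spin diffusing in a linear magnetic field. The $e^{-ct^3}$ law for a field of fixed direction is classical [Tor56].

2. Kubo and Toyabe [KT67] studied spins in stationary isotropic Gaussian fields. A static field leaves a plateau of $1/3$ in the polarization. Our $q$ is the corresponding plateau for general $K$.

3. The local rate at which diffusion depolarizes an adiabatically following spin is known from perturbation theory about a strong holding field [CSH88, GGPP14]. It reappears as the inverse-square potential in Section 5.

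4. The closest mathematical work is that of Almog and Helffer [AH20]. They show that the vector Bloch–Torrey operator of an affine field has $[0,\infty)$ in its spectrum. For a nonvanishing affine field on a bounded interval, they identify the limiting spectral margin as a Dirichlet quotient restricted to vectors parallel to the field. This is a precursor of $\mathcal A$. Our question concerns non-decaying initial data on all of $\mathbb R^\chi$, and allows any number of levels, with crossings.

5. Onorati et al. [O+17] prove exponential convergence to unitary designs when the coefficients are white noise.

6. We borrow three techniques. Self-similar variables were used for heat equations with Hardy-type effects in [VZ00, KZ10]. Step 2 in the proof of Result 1 adapts the RAGE argument of [CKRZ08]. Lemma 5 is a version of the Poincaré–Perron argument; see [Pit02]. We prove the versions we need.

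To our knowledge, the power law for $\mathcal S_t$, the $1/t$ speed limit and the exact qubit asymptotics are new.

## 3 The Adiabatic Limit under Stochastic Evolution

For a $\mathsf V$-valued function $f$, define

$$(Q_tf)(x)=\mathbb E\,[U(t)^\dagger f(x+\boldsymbol W(t))U(t)],$$

where $U$ is generated by the SEH started at $x$. The Markov property makes $Q_t$ a semigroup. For constant $O$, we have $(Q_tO)(x)=\mathcal S_t^*(O)$.

The $x$-derivatives of $U(t)$ of order $k$ are bounded by $(Ct)^k$. Hence $Q_t$ preserves the class of smooth functions whose derivatives all grow at most polynomially, with bounds locally uniform in $t$. On this class, Itô's formula and the semigroup property give

$$\partial_tQ_tf=(\tfrac12\Delta+\mathcal B)Q_tf.\tag{3}$$

We now pass to logarithmic time. Let $(J_\tau f)(y)=f(e^\tau y)$, and for $\tau'\le\tau$ put

$$T_{\tau',\tau}=J_{\tau'}\,Q_{e^{2\tau}-e^{2\tau'}}\,J_{-\tau}.$$

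These operators satisfy $T_{\tau'',\tau}=T_{\tau'',\tau'}T_{\tau',\tau}$. They are contractions on $\mathfrak H$, by Jensen's inequality and the additivity of Gaussian variances. For polynomial $f$, equation (3) shows that $v(s)=T_{\tau-s,\tau}f$ solves

$$\dot v=-\mathcal Nv+g(s)\mathcal Bv,\qquad g(s)=2e^{3(\tau-s)}.\tag{4}$$

Since $\mathcal B$ is skew-adjoint,

$$\|v(s)\|^2+2\int_0^s\|\nabla v\|^2=\|f\|^2.\tag{5}$$

**Result 1 (Adiabatic limit).** *As $\tau\to\infty$,*

$$\sup_{1\le s\le2}\big\|T_{\tau-s,\tau}-e^{-s\mathcal A}P\big\|\longrightarrow0.$$

*Proof.* Take $\tau_n\to\infty$, $s_n\to s_*\in[1,2]$, and polynomials $f_n$ with $\|f_n\|\le1$ that converge weakly to $f$. Let $v_n$ and $g_n$ be as in (4). By compactness, $e^{-s_n\mathcal A}Pf_n\to e^{-s_*\mathcal A}Pf$ strongly. It therefore suffices to show that a subsequence of $v_n(s_n)$ converges strongly to the same limit.

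**Step 1: The component in $\mathcal Z$.** For $\phi\in\mathcal Z\cap\mathfrak H^1$, the large term in (4) drops out:

$$\langle\phi,v_n(s)\rangle=\langle\phi,f_n\rangle-\int_0^s\langle\nabla\phi,\nabla v_n\rangle.\tag{6}$$

By (5), these functions of $s$ are equicontinuous. After passing to a subsequence, $Pv_n(s)$ converges weakly to some $v(s)\in\mathcal Z$, uniformly for $s\in[0,2]$.

**Step 2: The component in $\mathcal Z^\perp$.** We claim that

$$\int_0^2\langle\psi,v_n(s)\rangle^2\,ds\to0\qquad\text{for every }\psi\in\mathcal Z^\perp.\tag{7}$$

By density, we may take $\psi$ smooth and compactly supported. Put $\psi_r=e^{r\mathcal B}\psi$, so that $\|\nabla\psi_r\|\le C(1+|r|)$.

Write $y=\varrho\omega$ with $|\omega|=1$. Let $\kappa_a$ be the distinct eigenvalues of $K(\omega)$, with spectral projections $\Pi_a$. The diagonal blocks of $\psi(y)$ vanish, so

$$\operatorname{tr}\psi(y)\psi_r(y)=\sum_{a\ne b}e^{ir\varrho(\kappa_a-\kappa_b)}\,|\Pi_a\psi(y)\Pi_b|^2.$$

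The Riemann–Lebesgue lemma in $\varrho$, followed by dominated convergence in $\omega$, shows that $c(r)=\langle\psi,\psi_r\rangle\to0$ as $|r|\to\infty$. For $\|u\|\le1$, bounding an operator norm by a Hilbert–Schmidt norm gives

$$\frac1L\int_0^L\langle\psi_{-r},u\rangle^2dr\le\eta(L):=\Big(\frac1{L^2}\int_0^L\!\!\int_0^Lc(r-r')^2\,dr\,dr'\Big)^{1/2}.\tag{8}$$

Here $\eta(L)\to0$ as $L\to\infty$.

Fix $L$ and put $\Lambda_n(s)=\int_0^sg_n$. Cut $[0,2]$ into intervals $I$ on which $\Lambda_n$ increases by exactly $L$, and one remainder. All their lengths are at most $L/\min g_n\to0$, so the remainder contributes $o(1)$ to (7).

Let $s_I$ be the left endpoint of $I$, and let $s\in I$. When we differentiate $s'\mapsto\langle\psi_{\Lambda_n(s')-\Lambda_n(s)},v_n(s')\rangle$, the two terms containing $\mathcal B$ cancel. Integrating the remaining term from $s_I$ to $s$ and using (5) gives

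$$\big|\langle\psi,v_n(s)\rangle-\langle\psi_{\Lambda_n(s_I)-\Lambda_n(s)},v_n(s_I)\rangle\big|\le C(1+L)|I|^{1/2}=o(1).$$

Since $\max g_n/\min g_n=e^6$, inequality (8) bounds the integral over $I$ of the square of the second pairing by $e^6|I|\eta(L)$. So the limit superior in (7) is at most $2e^6\eta(L)$. Letting $L\to\infty$ proves (7).

**Step 3: Identifying the limit.** By Steps 1 and 2, every Hermite coefficient of $v_n$ converges in $L^2([0,2])$ to that of $v$. By (1) and (5), the components of degree above $k$ have integrated squared norm at most $1/(2k)$. Thus $v_n\to v$ strongly in $L^2([0,2];\mathfrak H)$ and weakly in $L^2([0,2];\mathfrak H^1)$. Passing to the limit in (6), with $\phi$ ranging over the eigenfunctions of $\mathcal A$, yields $v(s)=e^{-s\mathcal A}Pf$.

The norm $\|v_n(s)\|$ is nonincreasing in $s$. Hence, for small $h>0$,

$$\limsup_n\|v_n(s_n)\|^2\le\frac1h\int_{s_*-2h}^{s_*-h}\|v(s)\|^2ds.$$

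The right side tends to $\|v(s_*)\|^2$ as $h\to0$. Step 1 also gives $\langle v_n(s_n),v(s_*)\rangle\to\|v(s_*)\|^2$. Together these imply $v_n(s_n)\to v(s_*)$ strongly. ∎

## 4 Decoherence under Stochastic Evolution

Result 1 describes late times. For a lower bound we must also show that the early, non-adiabatic evolution leaves some weight in the slow modes. This is where genericity enters.

**Result 2 (Power law and speed limit).**

(i) *For every $x$, $D(t)\le t^{-\beta+o(1)}$.*

(ii) *Let $O\in\mathsf V$, and let $\phi$ be an even eigenfunction of $\mathcal A$ with eigenvalue $\lambda$ and $\langle\phi,O\rangle\ne0$. For generic $x$,*

$$\limsup_{t\to\infty}\frac{\log|\mathcal S_t^*(O)|}{\log t}\ge-\frac\lambda2.$$

*In particular, for generic $x$,*

$$\limsup_{t\to\infty}\frac{\log D(t)}{\log t}\ge-\alpha\ge-\frac{\chi+1}{\chi+2}.$$

*Likewise, if $K'(v)\ne0$, then $\mathcal S_t^*(K(v))-\mathcal S_\infty(K(v))$ is not $O(1/t)$ for generic $x$.*

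(iii) *If $\lambda_+<\lambda_-$, then $D(t)=t^{-\alpha+o(1)}$ for generic $x$.*

*Proof.* **Removing the linear modes.** For $\ell\in\mathcal L$ we have $\mathcal N\ell=\ell$ and $\mathcal B\ell=0$. So (4) gives $\frac d{ds}\langle\ell,v\rangle=-\langle\ell,v\rangle$. Hence $\mathfrak H_0=\mathfrak H\ominus\mathcal L$ is invariant under every $T_{\tau',\tau}$, as well as under $e^{-s\mathcal A}P$. It contains the constants. We restrict all operators to $\mathfrak H_0$ and take adjoints there. By Result 1,

$$\Phi_n:=T_{n,n+1}^*\longrightarrow S:=e^{-\mathcal A}P\quad\text{in norm},\qquad\|S\|=e^{-2\beta}.\tag{9}$$

**Representing the channel.** Fix an integer $n_0$ and put $t_0=e^{2n_0+2}-e^{2n_0}$. Let $p_t$ be the Gaussian density with covariance $tI$. For $f\in\mathfrak H_0$, set

$$F_f(x):=(T_{n_0,n_0+1}f)(e^{-n_0}x)=\int p_{t_0}(z-x)\,\mathcal R(x,z)f(e^{-n_0-1}z)\,dz.$$

Here $\mathcal R(x,z)$ is the average of the map $O\mapsto U^\dagger OU$ over Brownian bridges from $x$ to $z$.

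A bridge depends affinely on $x$. So $\mathcal R(x,z)$ extends to an entire function of $x$, with norm at most $e^{C|\operatorname{Im}x|}$ uniformly in $z$. Since $t_0<e^{2n_0+2}$, the ratio $p_{t_0}(z-x)/p_{e^{2n_0+2}}(z)$ is bounded in $z$, locally uniformly in complex $x$. It follows that $F_f$ is real-analytic and that $f\mapsto F_f(x)$ is bounded on $\mathfrak H_0$.

For $R\in\mathsf V$, let $w^{x,R}\in\mathfrak H_0$ represent the functional $f\mapsto\langle R,F_f(x)\rangle$. For $\tau\ge n_0+1$, put

$$w(\tau)=T^*_{n_0+1,\tau}\,w^{x,R},\qquad t=e^{2\tau}-e^{2n_0}.$$

For continuous $f\in\mathfrak H_0$ of polynomial growth, the semigroup property gives

$$\langle w(\tau),f\rangle=\langle R,(Q_tJ_{-\tau}f)(x)\rangle.\tag{10}$$

Taking $f$ constant, we obtain

$$\mathcal S_t(R)=\overline{w(\tau)}.\tag{11}$$

**Proof of (i).** By (9), $\|w(n)\|\le e^{-2\beta n+o(n)}$ at integer times. Contractivity covers the intermediate times. Now apply (11), with $R$ running over a basis of $\mathsf V$.

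**Proof of (ii).** Apply Lemma 5 below with $\theta=e^{-\lambda}$, and take $n_0$ and $E$ from that lemma. Let $\mathcal M$ be the set of vectors whose orbit, started at time $n_0+1$, satisfies

$$\limsup_n|\langle w_n,O\rangle|^{1/n}<e^{-\lambda}.$$

This is a linear subspace. It contains the initial vectors of all fast orbits, which form a closed subspace of finite codimension. Hence $\mathcal M$ is closed.

Now consider orbits $(z_n)$ started one step earlier, at $z_{n_0}=z\in\operatorname{ran}E$. By Lemma 5(a), the map $z\mapsto Ez_n$ is a bijection of the finite-dimensional space $\operatorname{ran}E$, and its inverse has norm at most $e^{\lambda n+o(n)}$. For each $n$, choose $z$ so that $Ez_n=\phi$. The same lemma gives $z_n=\phi+o(1)$, and so $\langle z_n,O\rangle\to\langle\phi,O\rangle\ne0$.

The functional $z\mapsto\langle z_n,O\rangle$ on $\operatorname{ran}E$ therefore has norm at least $e^{-\lambda n-o(n)}$. It follows that some member $z$ of a fixed basis of $\operatorname{ran}E$ satisfies $\Phi_{n_0}z\notin\mathcal M$.

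Choose $f\in\mathfrak H_0$ with $f\perp\mathcal M$ and $\langle\Phi_{n_0}z,f\rangle\ne0$. Then $T_{n_0,n_0+1}f\ne0$, so the analytic function $F_f$ is not identically zero. Whenever $R=F_f(x)\ne0$, we have $\langle w^{x,R},f\rangle=|R|^2\ne0$, and hence $w^{x,R}\notin\mathcal M$. By (11), this is the first assertion of (ii).

The second assertion follows by taking $\lambda=\lambda_+$ and $O=\bar\phi$, which is nonzero by Proposition 3(c). The third follows from Proposition 3(b).

**Proof of (iii).** Take $\lambda=\lambda_+$. Now $\operatorname{ran}E$ consists exactly of the even eigenfunctions for $\lambda_+$. For generic $x$, the vector $w^{x,R}$ found above has a slow orbit. Lemma 5(a) and Result 1 give, uniformly for $\tau\in[n+1,n+2]$,

$$w(\tau)=e^{-\lambda_+(\tau-n)}Ew(n)+o(\|Ew(n)\|).\tag{12}$$

By Proposition 3(c) and (11),

$$|\mathcal S_t(R)|\ge c\|Ew(n)\|\ge t^{-\alpha-o(1)}$$

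for all large $t$. Part (i) supplies the matching upper bound. ∎

**Lemma 5.** *Let $S\ge0$ be a compact self-adjoint operator, $\theta>0$ one of its eigenvalues, and $E$ its spectral projection for $[\theta,\infty)$. Suppose $\Phi_n\to S$ in norm. Call an orbit $w_{n+1}=\Phi_nw_n$* **slow** *if $\|(1-E)w_n\|<\|Ew_n\|$ for some $n$, and* **fast** *otherwise. There are $n_0$ and $\theta_1<\theta$ such that the following hold for orbits started at any fixed time $n_1\ge n_0$.*

(a) *A slow orbit satisfies*
$$\|(1-E)w_n\|=o(\|Ew_n\|),\qquad\|Ew_n\|\ge\theta^ne^{-o(n)}\|w_{n_1}\|.$$
*Both estimates are uniform over nonzero initial vectors in $\operatorname{ran}E$.*

(b) *A fast orbit satisfies $\|w_n\|=O(\theta_1^n)$. The initial vectors of fast orbits form a closed subspace of finite codimension.*

*Proof.* Put $\theta_0=\|S(1-E)\|<\theta$ and $\epsilon_n=\|\Phi_n-S\|$. Choose $n_0$ so that $\epsilon_n\le(\theta-\theta_0)/5$ for $n\ge n_0$, and let $\theta_1=\theta_0+2(\theta-\theta_0)/5$. With $a_n=\|Ew_n\|$ and $b_n=\|(1-E)w_n\|$,

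$$a_{n+1}\ge\theta a_n-\epsilon_n(a_n+b_n),\qquad b_{n+1}\le\theta_0b_n+\epsilon_n(a_n+b_n).$$

If $b_n<a_n$, then

$$a_{n+1}\ge(\theta-2\epsilon_n)a_n,\qquad\frac{b_{n+1}}{a_{n+1}}\le\frac{\theta_0\,b_n/a_n+2\epsilon_n}{\theta-2\epsilon_n}<1.$$

So the inequality $b_n<a_n$ persists, and iteration gives (a).

If instead $a_n\le b_n$ for all $n$, then $b_{n+1}\le\theta_1b_n$. In view of (a), the fast orbits are exactly those of size $O(\theta_1^n)$, so they form a subspace. It is closed by the definition of a fast orbit.

Finally, consider a finite-dimensional space of initial vectors whose nonzero orbits are all slow. By compactness of its unit sphere and persistence, there is a single $n$ at which $b_n<a_n$ for all of them. Then $w_{n_1}\mapsto Ew_n$ is injective on this space, so its dimension is at most $\operatorname{rank}E$. ∎

**Remark 6.** Time reversal can replace the spectral condition. Suppose the $K_j$ are real matrices and some $K(y)$ has simple spectrum. An example is the transverse-field Ising chain with independent noise on every term.

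Let $\Theta u(y)$ be the complex conjugate of $u(-y)$. Reversing the sign of the path conjugates $U$, so $\Theta$ commutes with $T_{\tau',\tau}$. Elements of $\mathcal Z$ are real, so those fixed by $\Theta$ are exactly the even ones. The proof above therefore applies with $\mathfrak H_0$ replaced by the fixed space of $\Theta$. It shows that $\mathcal S_t^*-\mathcal S_\infty$, restricted to real observables, has norm $t^{-\alpha+o(1)}$ for generic $x$.

## 5 Single-qubit Decoherence under Stochastic Evolution

For a qubit, $K(y)=\frac12(By)\cdot\boldsymbol\sigma$ with $B:\mathbb R^\chi\to\mathbb R^3$ injective. Non-commutativity means that $\chi\in\{2,3\}$. We identify $\mathsf V$ with the space $\mathbb R^3$ of Bloch vectors, with the Euclidean inner product.

**Result 3 (Qubit exponents).**

(i) *Every non-commuting qubit SEH in Problem 1 satisfies $\lambda_+<\lambda_-$ and $\frac12<\alpha\le\frac45$.*

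(ii) *Let $H(t)=G\sum_{j=1}^\chi W_j(t)\sigma_j$ with $G>0$ and $\chi\in\{2,3\}$. Define $a,b>0$ by*

$$b=a+\chi-2,\qquad ab=2(\chi-1).$$

*Thus $a=\sqrt2$ for $\chi=2$, and $a=(\sqrt{17}-1)/2$ for $\chi=3$. The Bloch vector $\boldsymbol s(t)$ of $\mathcal S_t(\rho)$ satisfies*

$$\lim_{t\to\infty}(72G^2t^3)^{a/6}\,s_k(t)=A_\chi\,s_k(0)\qquad(k\le\chi),$$

*where*

$$A_\chi=\frac{\chi-1}{6\chi}\cdot\frac{|\Gamma(-\frac a6)|\,\Gamma(\frac b6)\,\Gamma(\frac b2)\,\Gamma(1+\frac b2)}{\Gamma(\frac{a+b}6)\,\Gamma(2-\frac a2)\,\Gamma(\frac\chi2)\,\Gamma(a+\frac\chi2)}.$$

*Numerically, $A_2\approx0.911$ and $A_3\approx0.504$.*

*Proof.* (i) Write $y=r\omega$ with $|\omega|=1$, and put $\nu(\omega)=B\omega/|B\omega|$. The elements of $\mathcal Z$ are the functions $f\nu$ with $f$ scalar, and

$$|\nabla(f\nu)|^2=|\nabla f|^2+r^{-2}|\nabla_S\nu|^2f^2.$$

Here $\nabla_S$ is the spherical gradient. The potential $|\nabla_S\nu|^2$ is smooth, positive and even.

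Let $\mu_0<\mu_1\le\cdots$ be the eigenvalues of $-\Delta_S+|\nabla_S\nu|^2$, with eigenfunctions $Y_j$ of definite parity. Define $a_j>0$ by $a_j(a_j+\chi-2)=\mu_j$. Using Laguerre polynomials, form the functions

$$r^{a_j}L_k^{(a_j+\chi/2-1)}(r^2/2)\,Y_j(\omega)\,\nu(\omega),\qquad j,k\ge0.$$

They are a complete orthogonal system in $\mathcal Z$ and lie in the form domain. Away from the origin they solve the eigenvalue equation, with eigenvalues $a_j+2k$. Finite energy forces $f/r\in L^2(\gamma)$, so functions supported away from the origin are a form core. We have therefore diagonalized $\mathcal A$.

The linear mode $By=r|B\omega|\nu$ has a positive angular factor. Hence $a_0=1$ and $\mathcal L=\mathbb R\,By$. Since $\nu$ is odd, a mode is even exactly when $Y_j$ is odd.

By Courant's nodal theorem, an eigenfunction $Y$ for the second eigenvalue $\mu_1$ has exactly two nodal domains. If $Y$ were even, then $\{Y>0\}$ and $\{Y<0\}$ would be disjoint connected open sets, each invariant under the antipodal map. This is impossible on the circle. On the sphere it would give two disjoint non-contractible loops in the projective plane, which is also impossible.

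So every eigenfunction for $\mu_1$ is odd, and $\lambda_+=a_1>1$. Proposition 3(c) gives $a_1\le8/5$. Every odd mode orthogonal to $\mathcal L$ has eigenvalue either at least $a_0+2=3$, or at least some $a_j>a_1$. Thus $\lambda_->\lambda_+$.

(ii) By Brownian scaling, it suffices to treat $G=\frac12$ and then replace $t^3$ by $4G^2t^3$. We allow any starting point $x$.

Now $\nu=\omega$ and $|\nabla_S\nu|^2=\chi-1$, so $\mu_1=2(\chi-1)$ and $\lambda_+=a$. The eigenspace has the orthogonal basis

$$\phi_k(y)=|y|^{a-2}y_k\,y,\qquad k\le\chi.$$

Gaussian radial moments give

$$\frac{\bar\phi_k}{\|\phi_k\|^2}=\frac{\int|y|^a\,d\gamma}{\int|y|^{2a}\,d\gamma}\,e_k=2^{-a/2}\,\frac{\Gamma(1+\frac b2)}{\Gamma(a+\frac\chi2)}\,e_k.\tag{13}$$

On Bloch vectors, $\mathcal Bu=-y\times u$. The functions $h_k$ of Lemma 7 below are therefore annihilated by $\frac12\Delta+\mathcal B$. By Itô's formula, $U(t)^\dagger h_k(x+\boldsymbol W(t))U(t)$ is a local martingale. Polynomial growth makes it a martingale, so $Q_th_k=h_k$.

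By the same lemma, $e^{-a\tau}J_\tau h_k$ lies in $\mathfrak H_0$ and converges there to $\phi_k$. Insert this function in (10), with $R=\boldsymbol s(0)$ and with $n_0,E$ as in the proof of Result 2(iii). This gives

$$\langle w(\tau),\phi_k\rangle=e^{-a\tau}\,\boldsymbol s(0)\cdot h_k(x)+o(\|w(\tau)\|).$$

If the orbit is slow, (12) gives $(1-E)w(\tau)=o(\|w(\tau)\|)$. If it is fast, then $w(\tau)=o(e^{-a\tau})$. In both cases, we first obtain $\|w(\tau)\|=O(e^{-a\tau})$, and then

$$e^{a\tau}w(\tau)\longrightarrow\sum_{k\le\chi}\big(\boldsymbol s(0)\cdot h_k(x)\big)\frac{\phi_k}{\|\phi_k\|^2}.$$

Since $e^{2\tau}/t\to1$, equations (11) and (13) yield, for every $x$,

$$\lim_{t\to\infty}t^{a/2}s_k(t)=2^{-a/2}\,\frac{\Gamma(1+\frac b2)}{\Gamma(a+\frac\chi2)}\;\boldsymbol s(0)\cdot h_k(x).$$

Finally set $x=0$, and use (14) together with $2^{a/2}(3/2)^{a/3}=18^{a/6}$. ∎

**Lemma 7.** *For $k\le\chi$ there is a smooth $h_k:\mathbb R^\chi\to\mathbb R^3$ such that $x\cdot h_k(x)$ is odd,*

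$$\Delta h_k=2\,x\times h_k,\qquad|h_k(x)-\phi_k(x)|\le C(1+|x|^{1/2}),$$

*and*

$$h_k(0)=\frac{\chi-1}{6\chi}\Big(\frac23\Big)^{a/3}\frac{|\Gamma(-\frac a6)|\,\Gamma(\frac b6)\,\Gamma(\frac b2)}{\Gamma(\frac{a+b}6)\,\Gamma(2-\frac a2)\,\Gamma(\frac\chi2)}\,e_k.\tag{14}$$

*Proof.* We construct $h_k$ as a Mellin–Barnes integral. Write $e=e_k$, $r=|x|$ and $m=(x\cdot e)x-r^2e/\chi$. The polynomials $e$, $x\times e$ and $m$ are harmonic, of degrees $0$, $1$ and $2$. They satisfy

$$x\times m=-\frac{r^2}\chi\,x\times e,\qquad x\times(x\times e)=m-\frac{\chi-1}\chi r^2e.$$

For complex $s$, put

$$X_s=\frac{2(\chi-1)}\chi\,\frac{r^se}{s(s+\chi-2)}-\frac{2r^{s-2}m}{(s-2)(s+\chi)},\qquad Z_s=r^{s-1}\,x\times e.$$

If $Y$ is harmonic and homogeneous of degree $\ell$, then $\Delta(r^jY)=j(j+2\ell+\chi-2)r^{j-2}Y$. Hence

$$\Delta X_{s+3}=-2x\times Z_s,\qquad\Delta Z_{s+3}=(s+2)(s+\chi+2)\,r^s\,x\times e,$$

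$$x\times X_s=\frac{2(s-a)(s+b)}{(s-2)s(s+\chi-2)(s+\chi)}\,r^s\,x\times e.$$

Define

$$M(s)=\Big(\frac32\Big)^{s/3}\,\Gamma\Big(\frac{s-a}6\Big)\,\Gamma\Big(\frac{s+b}6\Big)\,\frac{\Gamma(2-\frac s2)}{\Gamma(\frac{s+\chi-2}2)}.$$

The functional equation of $\Gamma$ gives

$$\frac{M(s+6)}{M(s)}=\frac{-4(s-a)(s+b)}{(s-2)s(s+2)(s+\chi-2)(s+\chi)(s+\chi+2)}.$$

Consequently $V_s=M(s)X_s-M(s+3)Z_s$ satisfies

$$\Delta V_{s+3}=2x\times V_s.\tag{15}$$

The apparent poles of $V_s$ from the factors $s+\chi-2$ and $s+\chi$ are cancelled by zeros of $M$. The remaining poles lie among the nonnegative integers and the irrational points $a-3j$ and $-b-3j$, $j\ge0$. At an integer $n\ge0$ the pole is simple, and its residue is a homogeneous polynomial in $x$ of degree $n$. By Stirling's formula, the coefficients in $V_s$ decay like $e^{-\pi|\operatorname{Im}s|/6}$ in vertical strips, up to powers of $|s|$.

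For a half-integer $c\ge\frac52$, set

$$v(x)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}V_s(x)\,ds-\sum_{0\le n<c}\operatorname{Res}_{s=n}V_s(x).$$

This is real, and independent of $c$ by the residue theorem. Taking $c$ large shows that $v$ is smooth, including at the origin. Apply $\Delta$ to the representation with $c+3$, and use (15) and the absence of poles at $-1,-2,-3$. This gives $\Delta v=2x\times v$. Also, $x\cdot v$ is odd, because $X_s$ is even and $x\cdot Z_s=0$.

Moving the contour to $\operatorname{Re}s=\frac12$ crosses exactly one non-integer pole, namely $s=a$. Since $a(a+\chi-2)=2(\chi-1)$ and $(a-2)(a+\chi)=-2$, we have $X_a=\phi_k$. Thus

$$v=M_*\phi_k+O(1+r^{1/2}),\qquad M_*=\operatorname{Res}_{s=a}M=6\Big(\frac32\Big)^{a/3}\frac{\Gamma(\frac{a+b}6)\,\Gamma(2-\frac a2)}{\Gamma(\frac b2)}.$$

At the origin,

$$v(0)=-\operatorname{Res}_{s=0}V_s=-\frac{\chi-1}\chi\,\frac{\Gamma(-\frac a6)\,\Gamma(\frac b6)}{\Gamma(\frac\chi2)}\,e.$$

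As $\Gamma(-a/6)<0$, the function $h_k=v/M_*$ has all the stated properties. ∎

## 6 Unitary Designs under Stochastic Evolution

Suppose that only scalars commute with all the $K_j$. Then $\mathcal S_\infty$ is the Haar twirl, and $D(t)$ is the error of $U(t)$ as a unitary 1-design. Let

$$t_{\rm mix}(\varepsilon)=\inf\{T:D(t)\le\varepsilon\text{ for all }t\ge T\}.$$

A $k$-design with diamond error $\varepsilon$ is also a 1-design with error at most $\varepsilon$. Lower bounds on $t_{\rm mix}$ therefore apply to every $k$.

**Result 4 (Designs and optimality of the speed limit).**

(i) *For generic $x$,*

$$\limsup_{\varepsilon\to0}\frac{\log t_{\rm mix}(\varepsilon)}{\log(1/\varepsilon)}\ge\frac1\alpha\ge1+\frac1{\chi+1}.$$

(ii) *Let $d\ge7$, and let the $K_j$ be a common multiple of an orthonormal basis of the traceless Hermitian matrices. For generic $x$, $D(t)=t^{-\alpha+o(1)}$ with*

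$$\frac d{d+1}\le\alpha\le\frac{d^2}{d^2+1}.$$

*Proof.* (i) Result 2(ii) gives times $t_n\to\infty$ with $D(t_n)\ge t_n^{-\alpha-o(1)}$. Take $\varepsilon_n=D(t_n)/2$, so that $t_{\rm mix}(\varepsilon_n)\ge t_n$.

(ii) Rescaling $K$ does not change $\mathcal A$, so we identify $y$ with a standard Gaussian traceless Hermitian matrix. Choose one of its $d$ eigenvectors $\psi$ uniformly at random. Let $\xi$ be its eigenvalue, and put $p=|\psi\rangle\langle\psi|-I/d$. By unitary invariance, $\psi$ is Haar distributed up to phase and independent of $\xi$. For $u\in\mathfrak H$ and $O\in\mathsf V$,

$$\|Pu\|^2=d\,\mathbb E\langle p,u(y)\rangle^2,\qquad\mathbb E\langle p,O\rangle^2=\frac{|O|^2}{d(d+1)}.\tag{16}$$

Thus $q=1/(d+1)$. Since $\chi=d^2-1$, Proposition 3(c) gives the bounds on $\alpha$. By Result 2(iii), it remains to show that $\lambda_-\ge2$.

Let $u(y)=Ly$ be linear and orthogonal to the mode $y\in\mathcal L$. Then $\operatorname{tr}L=0$ and $\|u\|=\|L\|_{\rm HS}$. Decompose

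$$y=\frac d{d-1}\,\xi p+y',$$

where $y'$ is traceless and supported on $\psi^\perp$. Given $(\xi,\psi)$, the matrix $y'$ is centred and isotropic in a space of dimension $d(d-2)$. Moreover,

$$\mathbb E\xi^2=\frac{d^2-1}d,\qquad\mathbb E\big[|y'|^2\,\big|\,\psi\big]=(d+1)(d-2).$$

With $F(\psi)=\langle p,Lp\rangle$, equation (16) gives

$$\|Pu\|^2\le\frac{d^2(d+1)}{d-1}\,\mathbb EF^2+(d+1)\,\mathbb E|L^*p|^2=\frac{d^2(d+1)}{d-1}\,\mathbb EF^2+\frac{\|u\|^2}d.$$

The function $F$ on $S^{2d-1}$ is even, and it has mean zero because $\operatorname{tr}L=0$. The least Laplace eigenvalue on such functions is $4d$. Also $|\nabla F|^2\le8|L_sp|^2$, where $L_s=(L+L^*)/2$. Therefore

$$\mathbb EF^2\le\frac{2\|u\|^2}{d^2(d+1)},\qquad\|Pu\|^2\le\Big(\frac2{d-1}+\frac1d\Big)\|u\|^2\le\frac12\|u\|^2.$$

Now let $\phi\in\mathcal Z\cap\mathfrak H^1$ be odd and orthogonal to $\mathcal L$. Its linear Hermite component $u$ is of the form just considered. Since $\|u\|^2=\langle Pu,\phi\rangle$, we get $\|u\|^2\le\frac12\|\phi\|^2$. By (1),

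$$\|\nabla\phi\|^2\ge3\|\phi\|^2-2\|u\|^2\ge2\|\phi\|^2.$$

Hence $\lambda_-\ge2>\lambda_+$. ∎

The table collects the decay laws. The last four rows have non-commuting terms.

| SEH | Distance $D(t)$ | Initial value |
|---|---|---|
| Commuting terms | $\Theta(e^{-ct^3})$ | every $x$ |
| Any non-commuting terms | at most $t^{-\beta+o(1)}$, but not $O(1/t)$ | generic $x$ |
| Any qubit | $t^{-\alpha+o(1)}$, with $\frac12<\alpha\le\frac45$ | generic $x$ |
| Qubit, isotropic planar field | $\Theta(t^{-1/\sqrt2})$ | $x=0$ |
| Qubit, isotropic spatial field | $\Theta(t^{-(\sqrt{17}-1)/4})$ | $x=0$ |
| Equal noise on all Pauli strings, $n\ge3$ qubits | $t^{-\alpha+o(1)}$, with $\frac{2^n}{2^n+1}\le\alpha\le\frac{4^n}{4^n+1}$ | generic $x$ |
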